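\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EV}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Optimal Design of Encrypted Control Systems Under Least Squares Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encrypted control hides the signals of a feedback loop from the server that evaluates the controller.
For a linear plant with isotropic Gaussian noise, Teranishi and Kogiso measured the difficulty of least squares identification by an explicit function of the closed-loop Gramian.
Their main theorem obtains the state-feedback gain that maximizes this function from a semidefinite program, and a minimum security parameter follows.
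We prove both results for every stabilizable plant, using one matrix factorization, one telescoping sum, and compactness, with no $H_2$ or Riccati theory.
The program as printed has strict constraints and no minimizer, so we treat both its closed version and its minimizing sequences.
We do not use their lemma that the function bounds the expected estimation error from below, and we show that it fails for controllable scalar plants at the optimal gain.
We prove a corrected bound for every stable closed loop.
It has the same maximizers and, when the acceptable error is below an explicit threshold, adds at most one bit to the security parameter.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{H}{omomorphic} encryption lets an untrusted server evaluate a control law without seeing the signals~\cite{kogiso2015,darup2021}.
An attacker who breaks enough ciphertexts can nevertheless identify the closed loop.
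When the keys are renewed at every step, each sample must be broken separately.
A controller that slows identification then allows the designer to use cheaper encryption.

The study~\cite{teranishi2023a} turned this trade-off into a security definition and analyzed Bayesian estimation.
Teranishi and Kogiso~\cite{TK} treated least squares estimation, an attack that has since been considered in a post-quantum setting~\cite{park2026}.
They measured its difficulty by a function $\gamma$ that is inversely proportional to the trace of the closed-loop Gramian.
Their main result, \cite[Theorem~1]{TK}, computes the gain maximizing $\gamma$ from a linear matrix inequality (LMI).
The corresponding minimum security parameter is given in~\cite[Theorem~2]{TK}.

The proof in~\cite{TK} introduces an auxiliary system, identifies the trace with its squared $H_2$ norm, and invokes a general LMI characterization of that norm~\cite{steentjes2020,scherer2000}.
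The closest direct argument known to us is that of De~Persis and Tesi for the linear quadratic regulator~\cite[Theorem~1, Lemmas~2 and~3]{depersis2021}.
It compares feasible points with stabilizing gains in both directions.
It takes the existence and uniqueness of the optimal gain from Riccati theory with a positive definite input weight, whereas the input weight here is zero.

This note gives a proof that needs neither theory and assumes only that a stabilizing gain exists.
We work with the series $\sum_k\|A^k\|_F^2$ for every closed-loop matrix $A$, allowing the value $+\infty$.
A single telescoping sum then gives stability and the cost bound together, and compactness gives an optimal gain.
The individual tools are classical.
The change of variables is due to Bernussou, Peres, and Geromel~\cite{bernussou1989}, and a convex formulation of discrete-time $H_2$ control appears in~\cite{peres1993}.
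Our factorization is the one behind the Schur complement, and the telescoping sum is the usual Lyapunov argument.
The two-way comparison and the rescaling of feasible points both occur in~\cite{depersis2021}.
The simplification is that these elementary steps prove the whole theorem, with no appeal to a transfer function, a stability theorem, or a Riccati equation.

A separate question is whether $\gamma$ bounds the expected estimation error from below, as \cite[Lemma~1]{TK} asserts.
We show that it does not for a controllable scalar plant with the optimal gain and at least six samples.
Under the Gaussian model of~\cite{TK}, we prove a replacement that holds for every stable closed loop and leads to the same controller.

Section~\ref{sec:preliminaries} fixes notation, and Section~\ref{sec:security} recalls the attack and the meaning of security.
Section~\ref{sec:design} proves the two design theorems and then corrects the error bound.
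Section~\ref{sec:example} revisits the example of~\cite{TK}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $I$ and $O$ for the $n\times n$ identity and zero matrices, and $\|\cdot\|_F$ for the Frobenius norm.
For symmetric matrices, $M\succeq M'$ and $M\succ M'$ mean that $M-M'$ is positive semidefinite and positive definite, respectively.
A matrix $A$ is \emph{stable} if its spectral radius is less than one, or equivalently if $A^k\to O$.

\subsection{Controllability Gramian}

Fix $A_p\in\R^{n\times n}$ and $B_p\in\R^{n\times m}$.
For any gain $F\in\R^{m\times n}$, put
\begin{equation}
    A\coloneqq A_p+B_pF,\qquad J(F)\coloneqq\sum_{k=0}^\infty\|A^k\|_F^2\in[n,\infty].
    \label{eq:J}
\end{equation}
If $J(F)$ is finite, then $A^k\to O$, so $F$ is stabilizing.
Conversely, if $F$ is stabilizing, the powers of $A$ decay geometrically.
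The Gramian $\Psi\coloneqq\sum_{k\ge0}A^k(A^k)^\top$ is then the unique solution of $\Psi=I+A\Psi A^\top$, and it satisfies $\Psi\succeq I$ and $\tr\Psi=J(F)$.

We assume throughout that a stabilizing gain exists, as it does for the controllable plants of~\cite{TK}.
Thus $J^\ast\coloneqq\inf_FJ(F)$ is finite.

\section{Attack Scenario and Security Definition}
\label{sec:security}

This section recalls the parts of the model in~\cite{TK} that enter the theorems.

\subsection{Attack scenario}

The plant $x_{t+1}=A_px_t+B_pu_t+w_t$ is controlled by an encrypted implementation of a stabilizing feedback $u_t=Fx_t$.
Quantization is neglected, as in~\cite{TK}, so the closed loop is
\begin{equation}
    x_{t+1}=Ax_t+w_t.
    \label{eq:system}
\end{equation}
The vectors $x_0,w_0,w_1,\dots$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$.

\begin{definition}
\label{def:attack}
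    Fix times $0<t_s<t_f$.
    The attacker deciphers the $N=t_f-t_s+1\ge2$ states $x_{t_s},\dots,x_{t_f}$ and computes
    \[
        \hat A=X_fX_p^+,\qquad X_p=[x_{t_s}\ \cdots\ x_{t_f-1}],\quad X_f=[x_{t_s+1}\ \cdots\ x_{t_f}],
    \]
    where $X_p^+$ is the pseudoinverse.
    The estimation error is $\epsilon(N,F)\coloneqq n^{-2}\|\hat A-A\|_F^2$.
\end{definition}

\subsection{Security of encrypted control system}

The encryption scheme enters only through the time needed to break it.
For an integer security parameter $\lambda\ge1$, keys renewed at every step, and an attacker performing $\Upsilon$ operations per second, the time to decipher $N$ samples is modeled as
\[
    \tau(N,\lambda)\coloneqq2^\lambda N/\Upsilon.
\]

\begin{definition}
\label{def:security}
    Fix an acceptable estimation error $\gamma_c>0$ and a defense period $\tau_c>0$.
    The system is \emph{secure with respect to} a function $g$ if no $N\ge2$ satisfies both $g(N,F)<\gamma_c$ and $\tau(N,\lambda)\le\tau_c$.
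    The function $g$ is a \emph{sample identifying complexity} if $g(N,F)\le\EV[\epsilon(N,F)]$ for all $N\ge2$ and all stabilizing $F$.
\end{definition}

Both design theorems of~\cite{TK} concern the function
\begin{equation}
    \gamma(N,F)\coloneqq\frac{n}{(N-1)\tr\Psi}=\frac{n}{(N-1)J(F)},
    \label{eq:gamma}
\end{equation}
defined for stabilizing $F$.

\section{Encrypted Control System Design}
\label{sec:design}

We first find the gains that maximize \eqref{eq:gamma}, and then the least security parameter.
The last subsection, which these proofs do not use, compares \eqref{eq:gamma} with the true estimation error.

\subsection{Optimal controller}

Consider the following problem in $\eta\in\R$, $P\in\R^{n\times n}$, and $Q\in\R^{m\times n}$, where $R=A_pP+B_pQ$:
\begin{equation}
    \min_{(\eta,P,Q)}\ \eta\quad\text{s.t.}\quad \tr P\le\eta,\quad P=P^\top\succ O,\quad
    L\coloneqq\begin{bmatrix}P&R&I\\R^\top&P&O\\I&O&I\end{bmatrix}\succeq0.
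    \label{eq:sdp}
\end{equation}
The \emph{gain} of a triple $(\eta,P,Q)$ is $QP^{-1}$, and its \emph{value} is $\eta$.
A feasible triple is \emph{strictly feasible} if $\tr P<\eta$ and $L\succ0$.

The problem printed in~\cite{TK} admits only strictly feasible triples.
It has no minimizer, because $\eta$ can always be moved closer to $\tr P$.
Its ``solution'' must therefore mean a solution of \eqref{eq:sdp} or the limit of a minimizing sequence, and we cover both readings.

\begin{lemma}
\label{lem:feasible}
    A feasible triple with gain $F$ and value $\eta$ exists if and only if $J(F)\le\eta$.
    A strictly feasible one exists if and only if $J(F)<\eta$.
\end{lemma}

\begin{proof}
    Let $P\succ O$ and $Q=FP$, so that $R=AP$.
    With $D\coloneqq P-I-APA^\top$,
    \[
        L=U\begin{bmatrix}D&O&O\\O&P&O\\O&O&I\end{bmatrix}U^\top,\qquad
        U=\begin{bmatrix}I&A&I\\O&I&O\\O&O&I\end{bmatrix}.
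    \]
    Hence $L$ is positive (semi)definite exactly when $D$ is.

    For every $K\ge1$, telescoping gives
    \[
        \sum_{k=0}^{K-1}A^k(I+D)(A^k)^\top=P-A^KP(A^K)^\top\preceq P.
    \]
    Taking traces and letting $K\to\infty$, we get
    \begin{equation}
        J(F)+\tr D\le\tr P\qquad\text{whenever }D\succeq O.
        \label{eq:key}
    \end{equation}
    This proves both ``only if'' statements.

    Conversely, if $J(F)$ is finite, the choice $P=c\Psi$ gives $D=(c-1)I$ and $\tr P=cJ(F)$.
    Take $c=1$ for the first statement and $1<c<\eta/J(F)$ for the second.
\end{proof}

The main theorem of~\cite{TK} now follows once we know that $J$ attains its infimum.

\begin{theorem}
\label{thm:controller}
    Let $(A_p,B_p)$ be stabilizable and $N\ge2$.
    Problem \eqref{eq:sdp} has a solution, and its optimal value is $J^\ast$.
    The stabilizing gains that maximize $\gamma(N,\cdot)$ are exactly the matrices
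    \begin{equation}
        F^\ast=Q^\ast(P^\ast)^{-1},
        \label{eq:gain}
    \end{equation}
    where $(\eta^\ast,P^\ast,Q^\ast)$ solves \eqref{eq:sdp}.
    The infimum over strictly feasible triples is also $J^\ast$, and the gain $F$ of such a triple is stabilizing with $J^\ast\le J(F)<\eta$.
\end{theorem}

\begin{proof}
    Regard the series \eqref{eq:J} as a function of $A$ on the affine space $\{A_p+B_pF\mid F\in\R^{m\times n}\}$.
    Its sublevel sets are closed, since it is the supremum of its continuous partial sums.
    They are bounded, since it is at least $\|A\|_F^2$.
    Hence $J^\ast$ is attained.
    By Lemma~\ref{lem:feasible}, the feasible values form $[J^\ast,\infty)$, the strictly feasible values form $(J^\ast,\infty)$, and $J(F)<\eta$ for every strictly feasible triple.
    By the same lemma, the gains of feasible triples with value $J^\ast$ are exactly the minimizers of $J$.
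    These are the maximizers of \eqref{eq:gamma}.
\end{proof}

Inequality \eqref{eq:key} also settles uniqueness, which is not discussed in~\cite{TK}.

\begin{remark}
\label{rem:unique}
    Every stabilizing gain $F_1$ satisfies
    \begin{equation}
        \|B_p(F_1-F^\ast)\|_F^2\le2\,(J(F_1)-J^\ast).
        \label{eq:growth}
    \end{equation}
    To see this, put $F_2=F^\ast$, and let $A_i$ and $\Psi_i$ belong to $F_i$.
    Take $P=\frac12(\Psi_1+\Psi_2)$ and $F=\frac12(F_1\Psi_1+F_2\Psi_2)P^{-1}$.
    Then $AP=\frac12(A_1\Psi_1+A_2\Psi_2)$, so
    \[
        \frac12\sum_{i=1}^2(A_i-A)\Psi_i(A_i-A)^\top=\frac12\sum_{i=1}^2(\Psi_i-I)-APA^\top=D.
    \]
    As $\Psi_i\succeq I$, we have $D\succeq O$ and $\tr D\ge\frac12\sum_i\|A_i-A\|_F^2\ge\frac14\|A_1-A_2\|_F^2$.
    On the other hand, \eqref{eq:key} gives $\tr D\le\tr P-J^\ast=\frac12(J(F_1)-J^\ast)$, which proves \eqref{eq:growth}.

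    Thus the optimal closed-loop matrix is unique.
    If $B_p$ has full column rank, then $F^\ast$ is unique as well, and the gains of any minimizing sequence of strictly feasible triples converge to it.
\end{remark}

\subsection{Optimal security parameter}

With the gain fixed, the second theorem of~\cite{TK} amounts to comparing two thresholds.
Put
\[
    a\coloneqq\frac{n}{\gamma_cJ^\ast},\qquad N^\ast\coloneqq\lfloor a\rfloor+2,\qquad
    \lambda^\ast\coloneqq\left\lfloor\log_2\frac{\Upsilon\tau_c}{N^\ast}\right\rfloor+1.
\]

\begin{theorem}
\label{thm:parameter}
    With the gain \eqref{eq:gain}, the system is secure with respect to $\gamma$ if and only if $\lambda\ge\lambda^\ast$.
    No stabilizing gain achieves this security with a smaller $\lambda$.
\end{theorem}

\begin{proof}
    The inequality $\gamma(N,F^\ast)<\gamma_c$ means $N-1>a$, that is, $N\ge N^\ast$.
    Since $\tau$ increases with $N$, security is equivalent to $\tau(N^\ast,\lambda)>\tau_c$, that is, to $\lambda\ge\lambda^\ast$.
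    Any stabilizing $F$ has $\gamma(N^\ast,F)\le\gamma(N^\ast,F^\ast)<\gamma_c$, so the same condition is necessary for it.
\end{proof}

\subsection{Sample identifying complexity}

Theorem~\ref{thm:parameter} would guarantee a large expected error if $\gamma$ were a sample identifying complexity, as stated in~\cite[Lemma~1]{TK}.
The proof given there factors expectations as though $X_p$ were independent of the noise, but $x_{t+1}$ depends on $w_t$.
The statement itself fails.
For a controllable scalar plant, the optimal gain gives $A=0$, and the error can be computed exactly.
Moment calculations of this kind are classical~\cite{white1961,sawa1978}.

\begin{lemma}
\label{lem:counter}
    Let $n=1$, $A=0$, and $T=N-1\ge5$.
    Then
    \[
        \EV[\epsilon(N,F)]=\frac1T\left(1-\frac{2(T-4)}{T^2-4}\right)<\frac1T=\gamma(N,F).
    \]
\end{lemma}

\begin{proof}
    After division by $\sigma$, the samples $y_1,\dots,y_{T+1}$ are independent standard Gaussians, and
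    \[
        \epsilon=S^{-2}\Big(\sum_{t=1}^Ty_ty_{t+1}\Big)^2,\qquad S=\sum_{t=1}^Ty_t^2.
    \]
    The chi-squared variable $S$ has $\EV[S^2]=T(T+2)$ and $\EV[S^{-1}]=1/(T-2)$.
    For $t<T$, the ratio $y_t^2y_{t+1}^2/S^2$ depends only on the direction of $(y_1,\dots,y_T)$.
    It is therefore independent of $S$, and its mean is $1/\EV[S^2]$.
    For $t=T$, its mean is $\EV[y_T^2/S^2]=\EV[S^{-1}]/T$ by symmetry.
    The cross term with indices $s<t$ is integrable by the Cauchy--Schwarz inequality and odd in $y_{t+1}$, so its mean is zero.
    Hence $\EV[\epsilon]=\frac{T-1}{T(T+2)}+\frac1{T(T-2)}$, which equals the stated value.
\end{proof}

A lower-order correction to \eqref{eq:gamma} restores the bound.
Djehiche and Mazhar~\cite[Theorem~2.3]{djehiche2021} obtained a related lower bound, with an unspecified constant, from a Cram\'er--Rao inequality and generic chaining.
We use only moments of Gaussian quadratic forms.
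As in the upper bounds of Zhou and Tu~\cite{zhou2026}, the error is compared with its leading martingale term.

\begin{lemma}
\label{lem:bound}
    For every stabilizing $F$ and every $N\ge2$, with $J=J(F)$,
    \begin{equation}
        \EV[\epsilon(N,F)]\ \ge\ \frac{\tr(\Psi^{-1})}{n\big(\sqrt{N-1}+8J^{3/2}\big)^2}\ \ge\
        \tilde\gamma(N,F)\coloneqq\frac{n}{J\big(\sqrt{N-1}+8J^{3/2}\big)^2}.
        \label{eq:bound}
    \end{equation}
\end{lemma}

\begin{proof}
    Scaling the states does not change $\hat A$, so take $\sigma=1$.
    Put $T=N-1$, and let $s$ and $t$ range over $t_s,\dots,t_f-1$.
    The covariance $\Sigma_t=\sum_{k=0}^tA^k(A^k)^\top$ of $x_t$ satisfies $I\preceq\Sigma_t\preceq\Psi$.
    Define
    \[
        S=\sum_tx_tx_t^\top,\qquad\Gamma=\EV[S],\qquad Z=\sum_tw_tx_t^\top\Gamma^{-1},\qquad d=\|S-\Gamma\|_F/T,
    \]
    so that $TI\preceq\Gamma\preceq T\Psi$.
    The normal equation $(\hat A-A)S=\sum_tw_tx_t^\top$ holds for any rank of $X_p$.
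    It gives $Z=(\hat A-A)\big(I+(S-\Gamma)\Gamma^{-1}\big)$, and hence
    \begin{equation}
        \|Z\|_F\le\|\hat A-A\|_F\,(1+d).
        \label{eq:pathwise}
    \end{equation}

    We need three moments.
    First, $w_t$ is centered and independent of $x_t$ and of all earlier states and noises.
    The summands of $Z$ are thus orthogonal in mean square, and
    \[
        \mu\coloneqq\EV\|Z\|_F^2=n\sum_t\tr(\Gamma^{-2}\Sigma_t)=n\tr(\Gamma^{-1})\ge n\tr(\Psi^{-1})/T.
    \]

    Second, each entry $z$ of $Z$ is a centered Gaussian quadratic form.
    Diagonalizing it gives $z=\sum_ic_i(g_i^2-1)$ with independent standard Gaussians $g_i$.
    Therefore $\EV[z^2]=2\sum_ic_i^2$ and
    \[
        \EV[z^4]=12\Big(\sum_ic_i^2\Big)^2+48\sum_ic_i^4\le15\,(\EV[z^2])^2.
    \]
    The Cauchy--Schwarz inequality, applied to each pair of entries, yields $\EV\|Z\|_F^4\le15\mu^2$.

    Third, centered jointly Gaussian variables satisfy Isserlis' formula~\cite{isserlis1918},
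    \[
        \Cov(\xi_1\xi_2,\xi_3\xi_4)=\EV[\xi_1\xi_3]\,\EV[\xi_2\xi_4]+\EV[\xi_1\xi_4]\,\EV[\xi_2\xi_3].
    \]
    Let $C_{st}=\EV[x_sx_t^\top]$.
    For $s\ge t$, we have $C_{st}=C_{ts}^\top=A^{s-t}\Sigma_t$ and $\|\Sigma_t\|_F\le\tr\Sigma_t\le J$.
    Thus $|\tr C_{st}|$ and $\|C_{st}\|_F$ are both at most $J\|A^{|s-t|}\|_F$.
    Summing the formula over the entries of $S$ gives
    \[
        T^2\,\EV[d^2]=\sum_{s,t}\big[(\tr C_{st})^2+\tr(C_{st}^2)\big]\le2J^2\sum_{s,t}\|A^{|s-t|}\|_F^2\le4TJ^3.
    \]

    By the last two moment bounds and the Cauchy--Schwarz inequality,
    \[
        \mu^{-1}\EV\big[\|Z\|_F^2\,d\big]\le\sqrt{60J^3/T}\le8J^{3/2}/\sqrt T.
    \]
    Now use \eqref{eq:pathwise}, and apply Jensen's inequality to the convex decreasing function $d\mapsto(1+d)^{-2}$ under the probability density $\|Z\|_F^2/\mu$:
    \[
        \EV\|\hat A-A\|_F^2\ge\EV\!\left[\frac{\|Z\|_F^2}{(1+d)^2}\right]\ge\frac{\mu}{\big(1+8J^{3/2}/\sqrt T\big)^2}\ge\frac{n\tr(\Psi^{-1})}{\big(\sqrt T+8J^{3/2}\big)^2}.
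    \]
    Division by $n^2$ gives the first inequality in \eqref{eq:bound}.
    The second follows from $\tr(\Psi)\tr(\Psi^{-1})\ge n^2$.
\end{proof}

Thus $\tilde\gamma$ is a sample identifying complexity, and $\tilde\gamma/\gamma\to1$ as $N\to\infty$ for fixed $F$.
The design carries over to it with
\[
    \tilde N\coloneqq\Big\lfloor\big(\max\{\sqrt a-8(J^\ast)^{3/2},\,0\}\big)^2\Big\rfloor+2,\qquad
    \tilde\lambda\coloneqq\left\lfloor\log_2\frac{\Upsilon\tau_c}{\tilde N}\right\rfloor+1.
\]

\begin{theorem}
\label{thm:corrected}
    The maximizers of $\tilde\gamma(N,\cdot)$ are the gains \eqref{eq:gain}.
    With such a gain, the system is secure with respect to $\tilde\gamma$ if and only if $\lambda\ge\tilde\lambda$.
    In that case, $\EV[\epsilon(N,F^\ast)]\ge\gamma_c$ for every $N\ge2$ with $\tau(N,\lambda)\le\tau_c$.
    If $\gamma_c\le n/(750(J^\ast)^4)$, then $\lambda^\ast\le\tilde\lambda\le\lambda^\ast+1$.
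\end{theorem}

\begin{proof}
    The function $\tilde\gamma$ is strictly decreasing in $J$, so it has the same maximizers as $\gamma$.
    For $N\ge2$, the inequality $\tilde\gamma(N,F^\ast)<\gamma_c$ is equivalent to $N\ge\tilde N$.
    The second claim thus follows as in Theorem~\ref{thm:parameter}, and the third follows from Lemma~\ref{lem:bound}.
    The condition on $\gamma_c$ reads $a\ge750(J^\ast)^3$.
    Since $8/\sqrt{750}<1-1/\sqrt2$, it implies $\sqrt a-8(J^\ast)^{3/2}\ge\sqrt{a/2}$.
    Hence $N^\ast\ge\tilde N>a/2+1\ge N^\ast/2$, which gives the last claim.
\end{proof}

\begin{remark}
    If $\Psi$ is not a multiple of $I$, then $\rho\coloneqq J\tr(\Psi^{-1})/n^2>1$.
    The first inequality in \eqref{eq:bound} then gives the original bound $\EV[\epsilon(N,F)]\ge\gamma(N,F)$ whenever $N-1\ge64J^3/(\sqrt\rho-1)^2$.
\end{remark}

\section{Numerical Example}
\label{sec:example}

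The example in~\cite[Section~V]{TK} has $n=4$, $\gamma_c=10^{-6}$, $\tau_c=3.1536\times10^8$~s, and $\Upsilon=4.42\times10^{17}$.
The values reported there are $N^\ast=785569$ and $\lambda^\ast=68$.
Taking this $N^\ast$ as given, we obtain $\sqrt a>886$, $J^\ast<5.1$, and $8(J^\ast)^{3/2}<93$.
Hence $628849=793^2<\tilde N\le785569$.
This range lies between $2^{-68}\Upsilon\tau_c\approx4.72\times10^5$ and $2^{-67}\Upsilon\tau_c\approx9.45\times10^5$, so $\tilde\lambda=68$.
Theorem~\ref{thm:corrected} therefore confirms the published security parameter.

Some correction is nevertheless needed in general.
Take $A_p=B_p=1$, $\gamma_c=1/5$, and $\Upsilon\tau_c=6\cdot2^{80}$.
Then $F^\ast=-1$, $N^\ast=7$, and $\lambda^\ast=80$.
With this parameter, the attacker deciphers six samples in time $\tau_c$.
By Lemma~\ref{lem:counter}, the expected error is then $19/105$, which is below $\gamma_c$.

\section{Conclusions}
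\label{sec:conclusions}

For every stabilizable plant, the design theorems of~\cite{TK} for the function $\gamma$ follow from a factorization, a telescoping sum, and compactness.
That function is not always a lower bound on the expected least squares error.
Under the same Gaussian model, $\tilde\gamma$ is such a bound, and it selects the same controller.

We have not determined whether $\gamma$ itself is a lower bound for every sample size when $n\ge2$.
It would also be useful to reduce the dependence of the correction term on $J$.

\end{document}
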